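# Gaussian estimation with arbitrary noise in an unknown halfspace: polynomial-time rates and a critical separation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ observations in $\mathbb R^p$ from a Gaussian distribution with unknown mean and covariance, mixed with an unknown proportion of noise. The noise is arbitrary, except that it lies in an unknown halfspace at least $\gamma$ standard deviations from the mean. Suppose that the noise level is below a constant depending only on $\gamma$, and that $n$ exceeds $p^2$ by a polylogarithmic factor. For $\gamma>\sqrt3$, a polynomial-time algorithm then estimates the mean, the covariance and the noise level with error $O(p/\sqrt n)$, the minimax rate for data without noise. For every $\gamma>0$ it attains $O(p^2/\sqrt n)$. The value $\sqrt3$ is critical for statistical query algorithms and low-degree tests. Below it they need $p^{5/2-o(1)}$ observations, although $O(p^2)$ suffice without computational limits. A second transition occurs at $(3-\sqrt6)^{1/2}$. The upper bounds extend to Gaussian mixtures with weights bounded below and small overlap, given polynomially many observations. They also hold at large noise levels if a pilot estimate with small constant error is available.

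**Keywords** Noise component · Separation constraint · Robustness · Mixture models · High dimension · Information–computation gap

## 1 Introduction

We study robust estimation when the noise affects one side of the data and that side is unknown.

Banfield and Raftery (1993) and Coretto and Hennig (2011) represent noise by a uniform component in a Gaussian mixture. For univariate data, Coretto (2022) requires this component to start at least $\gamma$ standard deviations beyond every Gaussian mean. He proves that constrained maximum likelihood is consistent for the Gaussian parameters and the noise level. He also points to the theoretical and computational difficulty of a multivariate extension.

In one dimension there are two tails to choose from. In dimension $p$ there are exponentially many essentially different halfspaces. Moreover, a point lying $\gamma$ standard deviations out in one unknown direction does not look atypical, since regular points lie at distance about $\sqrt p$ from the mean. In this paper we keep the separation constraint, drop every other assumption on the noise, and let the dimension grow. We show that the noise can be removed in polynomial time, with no asymptotic bias. The constant $\gamma$ governs how many observations this takes.

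Polynomial-time robust estimators in high dimension go back to Diakonikolas et al. (2019) and Lai et al. (2016). If a proportion $\pi_0$ of unrestricted noise is allowed, an error of order $\pi_0$ remains at every sample size (Chen et al. 2018; Diakonikolas et al. 2018a). Carpentier et al. (2021) study univariate one-sided contamination, defined by a stochastic ordering. Diakonikolas et al. (2025) obtain consistency in polynomial time when the covariance is known and each outlier is a shifted Gaussian. The closest results concern a Gaussian truncated to an unknown halfspace (Lee et al. 2024; Liu et al. 2026). There the affected side is empty, so the model is parametric. Here it contains both regular points and noise of unknown form. We know of no earlier consistent polynomial-time estimator for this problem.

Our algorithm uses several existing ideas:

- spectral filtering (Diakonikolas et al. 2019);
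- soft-margin separation (Cortes and Vapnik 1995), computed from averages in the spirit of Blum et al. (1998);
- rejection sampling that preserves normality (Diakonikolas et al. 2018b);
- flattened Hermite tensors (Diakonikolas et al. 2021);
- pairwise comparison of candidates (Devroye and Lugosi 2001).

The lower bound follows the moment matching method of Diakonikolas et al. (2017b).

Section 2 introduces the model and the critical values of $\gamma$. Section 3 states the main results, Section 4 develops the algorithm, and Section 5 concludes. All proofs are in the Appendix.

## 2 Gaussian mixtures with one-sided noise

Write $\Gamma$ for the standard Gaussian measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Gamma)$. Euclidean and Frobenius norms are written $|\cdot|$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $\Pi$ be the orthogonal projection onto $\mathcal P_2$. The monic Hermite polynomials are $He_j$. The symmetric Hermite tensors $\mathbf H_j(x)$ satisfy $\langle u^{\otimes j},\mathbf H_j(x)\rangle=He_j(u\cdot x)$ for unit vectors $u$. For a measure $\nu$ we write $\nu(h)=\int h\,d\nu$.

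We observe an iid sample of size $n$ from

$$P=\pi_0Q+\sum_{g=1}^G F_g,\qquad F_g=\pi_g\,\mathcal N(\mu_g,\Sigma_g).\tag{1}$$

Here $G$ is known, the $\Sigma_g$ are positive definite, and $Q$ is any probability measure. We call $F_g$ a *weighted Gaussian* and write $f_g$ for its density. The separation constraint asks that, for some unknown unit vector $v$ and number $\beta$,

$$Q(v\cdot x\ge\beta)=1,\qquad v\cdot\mu_g+\gamma\,(v^\top\Sigma_gv)^{1/2}\le\beta\quad\text{for all }g.\tag{S}$$

For $p=1$ and uniform $Q$, these are the right and left constraints of Coretto (2022). We also use the condition

$$\pi_g\ge\pi_{\min}\quad(g\ge1),\qquad\int\min(f_g,f_l)\le\omega\quad(g\ne l),\tag{O}$$

whose second part is empty when $G=1$.

The loss is $d(\hat F,F)=\max_g\int|\hat f_g-f_g|$, after the best relabelling. It bounds the errors of the weights, and hence that of $\pi_0$ up to a factor $G$. When small, it also bounds the Mahalanobis errors of the means and the relative Frobenius errors of the covariances, up to factors depending on $\pi_{\min}$.

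### 2.1 Critical separations

A small change in a weighted Gaussian multiplies its density, to first order, by a quadratic polynomial. To distinguish noise from such a change, we look for a polynomial that is orthogonal to all quadratics and positive where the noise lies. Let $\gamma_m$ be the third smallest root of $He_{m+1}$:

$$\gamma_2=\sqrt3\approx1.732,\qquad\gamma_3=(3-\sqrt6)^{1/2}\approx0.742,\qquad\gamma_4=0 .$$

**Proposition 1**

*(i) If $m\in\{2,3,4\}$ and $\gamma>\gamma_m$, some combination $h^*=\sum_{j=3}^{2m-1}a_jHe_j$ satisfies $h^*\ge1$ on $[\gamma,\infty)$.*

*(ii) Let $m\in\{2,3\}$ and $0<\gamma<\gamma_m$. For every small $\epsilon>0$ there is a univariate distribution (1), with $G=1$ and $\pi_0=\epsilon$, that satisfies (S) and has the same first $2m$ moments as $\Gamma$. Its $\chi^2$-divergence from $\Gamma$ is at most $C_\gamma\epsilon^2$.*

## 3 Estimation

We first record what is possible without computational limits. Let $\Phi$ be the standard normal distribution function.

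**Proposition 2** *Let $G=1$, assume (S) with $\gamma>0$, and let $\pi_0\le\pi_{\max}<1-1/(2\Phi(\gamma))$. Some estimator has $d(\hat F,F)\le Cp/\sqrt n$ with probability at least $0.99$, where $C$ depends on $\gamma$ and $\pi_{\max}$. At $\pi_0=1-1/(2\Phi(\gamma))$ the Gaussian component is not identifiable.*

For $n\ge p^2$, the rate $p/\sqrt n$ is minimax even without noise (Devroye et al. 2020). The estimator in Proposition 2 searches over all halfspaces. Our main result avoids this search. Running time counts real arithmetic operations, random draws and singular value decompositions.

**Theorem 1** *Let $m\in\{2,3,4\}$, $\gamma>\gamma_m$ and $\pi_{\min}>0$. There are positive constants $\omega,D_0,C$, depending only on $\gamma$ and $\pi_{\min}$, with the following property. Assume (S) and (O), and let a pilot estimate with loss at most $D_0$ be given independently of the sample. Then Algorithm 2 returns weighted Gaussians with*

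$$d(\hat F,F)\le C\sqrt{p^m/n}\tag{2}$$

*with probability at least $0.99$. Its running time is at most $C(np)^{C'}$, where $C'$ is an absolute constant.*

The bound is uniform over $Q$, and the noise may be the majority of the data. When the noise level is below a constant, existing robust estimators supply the pilot.

**Corollary 1** *Let $m\in\{2,3,4\}$, and assume (S) with $\gamma>\gamma_m$. In each of the following cases, a polynomial-time algorithm with no pilot satisfies (2) with probability at least $2/3$.*

*(i) $G=1$, $\pi_0\le\pi_*$ and $n\ge Cp^2\log^C(ep)$, where $\pi_*>0$ and $C$ depend only on $\gamma$.*

*(ii) (O) holds, $\pi_0\le\pi_*$ and $n\ge(2p)^C$, where $\omega,\pi_*>0$, $C$ and the degree of the running time depend only on $\gamma$ and $\pi_{\min}$.*

Thus for $\gamma>\sqrt3$ a fixed small proportion of arbitrary one-sided noise changes the error only by a constant factor.

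The next result shows that the thresholds belong to the problem, at least for two standard classes of procedures. A *statistical query algorithm with sample size $n$* adaptively submits functions $\varphi:\mathbb R^p\to[-1,1]$ and receives any number within $n^{-1/2}$ of $P(\varphi)$. For low-degree tests, see Kunisky et al. (2019).

**Theorem 2** *Let $m\in\{2,3\}$, $0<\gamma<\gamma_m$ and $0<c<1$. For $0<\epsilon\le\epsilon_0(\gamma)$ there are distributions $P_v$ of the form (1), indexed by unit vectors, with $G=1$ and $\pi_0=\epsilon$, that satisfy (S). The following holds as $p\to\infty$, uniformly over $\epsilon$ and over*

$$n\le p^{m+1/2-c}/\epsilon^2 .$$

*(i) For any statistical query algorithm making at most $\exp(p^{c/8})$ queries, there are a direction $v$ and valid answers for which its outputs under $P_v$ and under $\Gamma$ have total variation distance $o(1)$.*

*(ii) Let $v$ be uniform on the sphere. For any polynomial of degree at most $p^{c/7}$ in the sample, the means under $P_v$ and under $\Gamma$ differ by $o(1)$ times its standard deviation under $\Gamma$.*

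Since $\Gamma$ has noise level zero, these procedures cannot even tell $\pi_0=\epsilon$ from $\pi_0=0$. Table 1 collects the results.

**Table 1** Sample size for a small fixed accuracy, with $G=1$ and a small noise level, up to factors $p^{o(1)}$

| Separation | Unrestricted computation | Polynomial time | Lower bound of Theorem 2 |
|---|---|---|---|
| $\gamma>\sqrt3$ | $p^2$ | $p^2$ | not applicable |
| $\gamma_3<\gamma<\sqrt3$ | $p^2$ | $p^3$ | $p^{5/2}$ |
| $0<\gamma<\gamma_3$ | $p^2$ | $p^4$ | $p^{7/2}$ |

*Remark 1* The condition $\gamma>\sqrt3$ says that the noise halfspace covers less than about 4.2% of each Gaussian component. The value $\gamma\approx1.96$ used in the experiments of Coretto (2022) satisfies it.

## 4 The filter-and-tilt algorithm

Each round of the algorithm halves a bound on the error. It treats one component at a time, in coordinates where the current estimate of that component is proportional to $\Gamma$, and compares the data with a sample simulated from the current fit.

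### 4.1 Local problems

Fix $m$ and $\rho_0>\gamma_m$. A *local problem* with parameters $(\Delta,S,b)$, where $\Delta\le1\le b$ and $S$ is an integer, consists of positive measures $Q_0,\Lambda,\Lambda'$ with three properties.

1. $Q_0$ is concentrated on $\{v\cdot x\ge\rho\}$, for an unknown unit vector $v$ and a *margin* $\rho\ge\rho_0$.
2. $\Lambda-\Lambda'=(q+w)\Gamma$, where $q\in\mathcal P_2$, $\|q\|\le\Delta$ and $\|w\|\le S^{-8}\Delta$.
3. The masses of $Q_0+\Lambda$ and $\Lambda'$, and the norms of $d\Lambda/d\Gamma$ and $d\Lambda'/d\Gamma$, are at most $b$.

We observe a *data sample* of $N$ draws from $(Q_0+\Lambda)/b$ and a *reference sample* of $N$ draws from $\Lambda'/b$. A draw is void with the missing probability. Each point has mass $b/N$, and points with $|x|>N$ are discarded. The difference of the two empirical measures is

$$\nu=Q_N+\Lambda_N-\Lambda_N',$$

where the split of the data into noise $Q_N$ and clean points $\Lambda_N$ is not observed. The task is to estimate $q$ with error much smaller than $\Delta$.

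The mass of $Q_N$ may be far larger than $\Delta$. A soft-margin separation reduces it to order $\Delta$. Let $\psi(t)=\min\{1,(2-t)_+\}$.

**Proposition 3** *Let $a\ge1$, and suppose that $Q_N(x\,\psi(\lambda\cdot x))$ can be evaluated for every $\lambda$ with Euclidean error at most $\epsilon$. Within $1+b(a\epsilon+bN^2)/\epsilon^2$ gradient steps one finds $\lambda$ such that $\eta=Q_N(\psi(\lambda\cdot x))$ satisfies*

$$\rho\eta\le\epsilon(a\,v\cdot\lambda+5),\qquad\epsilon(a|\lambda|^2-5|\lambda|)\le2\eta .\tag{3}$$

We always stop this procedure after the stated number of steps. Note that $Q_N(\lambda\cdot x\le1)\le\eta$.

### 4.2 Filtering

Given a small constant $\xi$, put

$$\zeta=S^{-7}\Delta,\qquad r=S^3,\qquad\delta=\xi\Delta,\qquad\tau=\log^{m+1}(1/\delta).$$

The *levels* are the numbers $S,2S,4S,\dots$ not exceeding $\tau$. Regions are always deleted from both samples, so a deletion removes noise while adding little bias. We write $\nu_*$ for the current difference of the two samples.

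**Algorithm 1: filter**

1. Apply Proposition 3 with $a=S^3$ and $\epsilon=3\Delta$, using $\nu$ in place of $Q_N$. If $|\lambda|>1/S$, return $\tilde q=0$ and $U=\{\lambda/|\lambda|\}$. Otherwise delete $\{|\lambda\cdot x|>1\}$.
2. Compute the following *scores*.
   - $h_0=3^{-m}f^2$, where $f$ maximizes the quadratic form $\nu_*(f^2-\Pi f^2)$ on the unit sphere of $\mathcal P_m$.
   - For $3\le j\le2m-1$, arrange $M_j=\nu_*(\mathbf H_j)$ as a $p^{\lfloor j/2\rfloor}\times p^{\lceil j/2\rceil}$ matrix. Let $(A_l,B_l)_{l\le r}$ be its leading pairs of singular vectors, padded with zeros if necessary. Put $h_j=(r\,j!)^{-1/2}\sum_{l\le r}\langle A_l\otimes B_l,\mathbf H_j\rangle$.
3. If $\nu_*(|h|>s)\ge\zeta/s^2$ for a score $h$ and a level $s$, delete $\{|h|>s\}$ and go to step 2.
4. For each score $h$, put $y=|h|1\{|h|>\tau\}$. If some $y$ has integral at least $\zeta$ over the current data sample, multiply the mass of each data point $x$ by $1-y(x)/\max y$ and go to step 2. The maximum is over data points of positive mass.
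5. Return the $\tilde q\in\mathcal P_2$ with $\langle\tilde q,f\rangle=\nu_*(f)$ for all $f\in\mathcal P_2$. Also return the set $U$ of left singular vectors, with both signs, of all the $A_l$ arranged as matrices with $p$ rows.

Each return to step 2 eliminates a data point, so there are at most $N$ of them.

**Proposition 4** *Let $S\ge S_0(\rho_0)$, $\xi\le\xi_0(\rho_0,S,b)$, $t\ge1$ and $N\ge tp^m/\delta^2$. With probability at least $1-2e^{-t}-4/N$, at least one of the following holds:*

*(a) $\|\tilde q-q\|\le S^{-5}\Delta$;*

*(b) $\rho<9S$, and some $u\in U$ has $u\cdot v\ge S^{-3}$.*

### 4.3 Tilting and selection

In case (b) we have a direction whose correlation with $v$ is weak but does not depend on $p$. This is enough to enlarge the margin. To *tilt* a sample by $(u,T)$, keep each point $x$ with probability

$$\exp(-Tu\cdot x-2T^2)\,1\{u\cdot x\ge-2T\},$$

move it to $x+Tu$, and multiply its mass by $e^{3T^2/2}$. This maps $\Gamma$ to itself, apart from a far tail, and adds $Tu\cdot v$ to the margin. Once the margin is large, case (b) is impossible and the filter succeeds.

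Trying every $u\in U$ gives a list of quadratics $q_i$, one of which is within $\varepsilon=S^{-5}\Delta$ of $q$. We select the heaviest candidate that fits under the data, as follows.

1. Discard the candidates with $\|q_i\|>2\Delta$. For the others put $\nu_i=\nu-q_i\Gamma_N$, where $\Gamma_N$ is the empirical measure of $N$ standard Gaussian draws.
2. Obtain $\lambda_i$ from Proposition 3 with $a=1$ and $\epsilon=2\varepsilon$, using $\nu_i$ in place of $Q_N$.
3. Call $q_i$ *feasible* if $\nu_i(q_i>q_j,\ \lambda_j\cdot x\le1)\ge-2\varepsilon$ for every $j$.
4. Return a feasible candidate $\hat q$ with the largest $\Gamma(\hat q)$, or $0$ if there is none.

**Proposition 5** *Under the conditions of Proposition 4, the following holds with probability at least $1-3e^{-t}-6/N$. For every list with a member within $\varepsilon$ of $q$, we have $\|\hat q-q\|\le C\varepsilon$, where $C$ depends only on $\rho_0$.*

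The constants in the complete algorithm are chosen in the proof of Theorem 1.

**Algorithm 2: filter and tilt**

Let $J$ be the largest integer with $D_02^{-J}\ge C_1\sqrt{p^m/n}$. Start from the pilot. For $k=0,\dots,J-1$, put $\Delta=C_0D_02^{-k}$ and take two unused batches, each of $N=\lfloor n2^{k-J-1}\rfloor$ observations. For each $g$, using the estimates from the previous round:

1. Choose affine coordinates in which $\hat F_g=\hat\pi_g\Gamma$. Let $W=\{\hat f_g\ge\hat f_l\text{ for all }l\}$.
2. Thin each batch, keeping $x$ with probability $1_W(x)/(b\hat\pi_g)$. For each batch, simulate a reference sample from $1_W\sum_l\hat F_l/(b\hat\pi_g)$.
3. Run Algorithm 1 on the first pair of samples with parameters $(\Delta,S,b)$, obtaining $\tilde q$ and $U$.
4. For each $u\in U$, tilt the second pair by $(u,T)$ and run Algorithm 1 with parameters $((1+T)^2\Delta,\,S',\,be^{3T^2/2})$. From its output $\tilde q_u$, form the candidate $\tilde q_u(\cdot+Tu)$.
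5. Select $\hat q$ from these candidates and $\tilde q$, using the first pair. Replace $\hat F_g$ by $e^{\hat q}\hat F_g$.

## 5 Conclusions and final remarks

The separation constraint alone, with no model for the noise, permits root-$n$ estimation in time polynomial in the dimension, under the conditions of Corollary 1. Above $\gamma=\sqrt3$ the rate is that of uncontaminated data. Below $\sqrt3$, statistical query algorithms and low-degree tests cannot attain it.

The constants in the proofs are very conservative, and we make no claim about practical performance. Theorem 2 concerns two restricted classes of procedures and is not an unconditional hardness result. We leave open the exact exponents in the last two rows of Table 1, the behaviour at $\gamma_2$ and $\gamma_3$, strongly overlapping components, and polynomial-time pilots up to the identifiability limit of Proposition 2.

## Appendix: Proofs of statements

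Hypercontractivity gives $\|h\|_{L^s(\Gamma)}\le(s-1)^{k/2}\|h\|$ for $h\in\mathcal P_k$ and $s\ge2$ (Janson 1997). Markov's inequality and the exponential series then give

$$\Gamma(|h|>s)\le Ce^{-cs^{2/k}}\ \ (\|h\|\le1),\qquad\|e^q-1-q\|_{L^4(\Gamma)}\le C\|q\|^2\ \ (q\in\mathcal P_2,\ \|q\|\le c).\tag{4}$$

Carbery and Wright (2001) show that $\Gamma(|q|\le t\|q\|)\le C\sqrt t$ for nonzero $q\in\mathcal P_2$. Hence, if $\Gamma(E)\ge a>0$,

$$\int_E|q|\,d\Gamma\ge c_a\|q\|,\qquad\int_E|e^q-1|\,d\Gamma\ge c_a\min(1,\|q\|).\tag{5}$$

None of these constants depends on $p$.

### Proof of Proposition 1

Let $x_1<\dots<x_{m+1}$ be the roots of $He_{m+1}$, so that $\gamma_m=x_3$. Gauss quadrature at these nodes has positive weights $\alpha_i$ and is exact up to degree $2m+1$.

(i) The polynomial $h_1(t)=\prod_{i\le3}(t-x_i)\prod_{i\ge4}(t-x_i)^2$ has degree $2m-1$ and vanishes at every node. It is therefore orthogonal to $\mathcal P_2$. On $[\gamma,\infty)$ it is positive except possibly at the nodes $x_i$, $i\ge4$.

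Take $h_2$ of degree at most $m$ with $h_2(x_i)=1$ for $i\ge4$. By quadrature, $h_2\perp\mathcal P_2$ is a nonsingular linear system in the three remaining values, so it can be arranged. For small $\theta>0$, the polynomial $h_1+\theta h_2$ is positive on $[\gamma,\infty)$ and tends to infinity. A multiple of it is the required $h^*$.

(ii) Fix $\gamma'\in(\gamma,\gamma_m)$, and let $\mathcal C$ be the cone of polynomials of degree at most $2m$ that are nonnegative on $[\gamma',\infty)$. We claim that $h\in\mathcal C$ and $h\perp\mathcal P_2$ imply $h=0$.

Let $a\ge0$ be the coefficient of $t^{2m}$ in $h$, and put $q_0=(t-x_1)(t-x_2)$. Quadrature applied to $hq_0-aHe_{m+1}^2$ gives

$$0=\langle h,q_0\rangle=a\,(m+1)!+\sum_{i\ge3}\alpha_iq_0(x_i)h(x_i).$$

Thus $a=0$, and $h$ vanishes at $x_3,\dots,x_{m+1}$. These zeros are interior to $[\gamma',\infty)$, so $h=\ell\prod_{i\ge3}(t-x_i)^2$ with $\deg\ell\le1$. Now $\langle h,\ell\rangle=0$ forces $\ell=0$.

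The compact convex set $\{h\in\mathcal C:\int_{\gamma'}^{\gamma'+1}h=1\}$ can therefore be strictly separated from $\mathcal P_2^\perp$. This gives $q_1\in\mathcal P_2$ with $\langle q_1,h\rangle>0$ on $\mathcal C\setminus\{0\}$. So $\langle q_1,\cdot\rangle$ is interior to the dual cone of $\mathcal C$.

Consider the functionals $h\mapsto\int h\varphi\,dt$, where $\varphi\ge0$ is bounded with compact support in $[\gamma',\infty)$. They form a convex cone that is dense in the dual cone, and so contains its interior. Hence finitely many of them, given by $\varphi_1,\dots,\varphi_L$, have a convex hull containing a neighbourhood of $\langle q_1,\cdot\rangle$.

For small $\theta>0$, the measure $F=e^{-\theta q_1}\Gamma$ is a weighted Gaussian, and the moments of $(\Gamma-F)/\theta$ approach those of $q_1\Gamma$. So for some convex combination $\varphi$ of the $\varphi_i$, the measure $F+\theta\varphi\,dt$ has the same moments of orders $0,\dots,2m$ as $\Gamma$. It satisfies (S) for small $\theta$, because $\gamma'>\gamma$. By (4), its $\chi^2$-divergence is $O(\theta^2)$. Its noise level is continuous in $\theta$ and equals $\theta\langle q_1,1\rangle+O(\theta^2)$, where $\langle q_1,1\rangle>0$. It therefore takes every small positive value. ∎

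### Proof of Proposition 2

Let $\mathcal A$ consist of the sets $\{q>0\}$, $q\in\mathcal P_2$, intersected with at most two open halfspaces. Its VC dimension is $O(p^2)$. With probability at least $0.99$, the empirical measure $P_n$ is within $\delta=Cp/\sqrt n$ of $P$ on $\mathcal A$. We may assume that $\delta$ is small.

Choose a weighted Gaussian $F'$ with mass in $[1-\pi_{\max},1]$, and an open halfspace $H'$ carrying at least a fraction $\Phi(\gamma)$ of that mass, such that $|P_n(A)-F'(A)|\le\delta$ for all $A\in\mathcal A$ inside $H'$. The true $F$ with $H=\{v\cdot x<\beta\}$ qualifies, so a choice exists. For $E=H\cap H'$ we get

$$F(E)=P(E)\ge2(1-\pi_{\max})\Phi(\gamma)-1-2\delta\ge c,\qquad\int_E|f-f'|\le4\delta .$$

By (5) and (4), $\int|f-f'|\le C\delta$.

For the last assertion, normalize the maximum of the densities of $\mathcal N(\gamma e_1,I)$ and $\mathcal N(-\gamma e_1,I)$. The normalizing constant is $2\Phi(\gamma)$. Either Gaussian can serve as the regular component, with the noise on the other side of $\{x_1=0\}$. ∎

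### Proof of Proposition 3

Put $\Psi(t)=\int_t^\infty\psi$ and

$$R(\lambda)=a\epsilon|\lambda|^2/2+Q_N(\Psi(\lambda\cdot x)).$$

Then $R\ge0$ and $R(0)\le3b/2$. The gradient $\nabla R=a\epsilon\lambda-Q_N(x\psi(\lambda\cdot x))$ is Lipschitz with constant $L=a\epsilon+bN^2$.

Start at zero. While the computed gradient $z$ has $|z|>4\epsilon$, move by $-z/L$. Each move lowers $R$ by at least $(|z|^2/2-\epsilon|z|)/L\ge4\epsilon^2/L$, which bounds the number of steps. At the end $|\nabla R|\le5\epsilon$. Taking inner products with $v$ and with $\lambda$ gives (3), because $v\cdot x\ge\rho$ on the noise and $t\psi(t)\le2\psi(t)$. ∎

### A sampling lemma

Let $\mathcal H$ consist of the following polynomials:

- $f$ and $3^{-m}ff'$, for $f,f'$ in the unit ball of $\mathcal P_m$;
- $(k\,j!)^{-1/2}\sum_{l\le k}\langle A_l\otimes B_l,\mathbf H_j\rangle$, for $k\le r$ and $3\le j\le2m-1$. Here $A_l$ and $B_l$ are tensors of orders $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ and norm at most one, and the $A_l$ are mutually orthogonal.

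Every $h\in\mathcal H$ has degree at most $2m$ and $\|h\|\le1$. It also satisfies

$$|h|\le\sum_if_i^2\quad\text{for some }f_i\in\mathcal P_m\text{ with }\sum_i\|f_i\|^2\le C\sqrt r.\tag{6}$$

This is clear for the first kind. For the second, let $f$ and $f'$ be the Hermite polynomials with coefficient tensors $A$ and $B$. The generating function of the Hermite tensors gives

$$\langle A\otimes B,\mathbf H_j\rangle=\sum_{i\ge0}\frac{(-1)^i}{i!}\langle\nabla^if,\nabla^if'\rangle ,$$

and (6) follows from $\Gamma(|\nabla^if|^2)\le m^i\|f\|^2$.

The *basic sets* are $\{h>s\}$ and $\{|h|>s\}$, for $h\in\mathcal H$ and real $s$, and their complements. A set $K$ is *admissible* if its complement is a union of sets $\{|h|>s\}$, $h\in\mathcal H$, with at most $s^{13}$ of them at each level $s$.

**Lemma 1** *Let $t\ge1$ and $N\ge tp^m/\delta^2$, with $\delta$ sufficiently small in terms of $S$ and $b$. With probability at least $1-e^{-t}-2/N$, no clean point is discarded and*

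$$|(\Lambda_N-\Lambda)(h1_{K\cap A})|\le C_{S,b}\,\delta,\tag{7}$$

$$|(\Lambda_N-\Lambda)(K\cap\{|h|>s\})|\le C_{S,b}\,\delta/s^2,\tag{8}$$

$$\Lambda_N(|h|1\{|h|>\tau\})\le\delta^{5/4}.\tag{9}$$

*These bounds hold simultaneously for all $h\in\mathcal H$, admissible $K$, levels $s$, and intersections $A$ of at most two basic sets. The same statement applies to $\Lambda'_N$ and to $\Gamma_N$.*

*Proof* Constants in this proof may depend on $S$ and $b$. By Cauchy–Schwarz, $\Lambda(B)\le b\,\Gamma(B)^{1/2}$ for all $B$. So with probability at least $1-1/N$, every clean point has $|x|^2\le C(p+\log N)\le N^2$.

*Step 1: intersections of basic sets.* The members of $\mathcal H$ depend polynomially, with degree at most two, on $O(p^m)$ parameters. The class $\mathcal B_k$ of intersections of at most $k$ basic sets therefore has VC dimension $V\le Ck^2p^m$ (Goldberg and Jerrum 1995).

We use the relative approximation theorem (Li et al. 2001; Har-Peled and Sharir 2011). Let $a,\theta,\alpha\in(0,1/2]$ and $Na\theta^2\ge C\{V\log(1/a)+\log(1/\alpha)\}$. Then, with probability at least $1-\alpha$, every set in the class with probability $z$ has empirical frequency within $\theta\max(z,a)$ of $z$.

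Apply this with $a=2^{-i}$, $\alpha=e^{-t}2^{-i-k}$ and $\theta=Ck\delta\sqrt{i/a}$, for all $i,k\ge1$ with $\theta\le1/2$. For a given set $B$, use the smallest such dyadic $a$ that is at least $\max\{\Lambda(B)/(2b),k^2\delta^{3/2}\}$. With probability at least $1-e^{-t}$ this gives

$$|(\Lambda_N-\Lambda)(B)|\le Ck^2\{\delta\,\Gamma(B)^{1/8}+\delta^{3/2}\}\quad\text{for all }k\text{ and }B\in\mathcal B_k.\tag{10}$$

The bound is trivial when $k^2\delta^{3/2}>1/2$.

*Step 2: admissible sets.* List the sets $B_1,B_2,\dots$ forming $K^c$ in order of increasing level $s_i$. Then $i\le2s_i^{13}\le2\tau^{13}$, so $\Gamma(B_i)\le C\exp(-ci^{c})$ by (4). Split $K^c$ into the pieces $B_i\setminus(B_1\cup\dots\cup B_{i-1})$. For $A'\in\mathcal B_3$, apply (10) to $A'$ and to its intersection with each piece. That intersection has Gaussian measure at most $\{\Gamma(A')\Gamma(B_i)\}^{1/2}$. Summing gives

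$$|(\Lambda_N-\Lambda)(K\cap A')|\le C\delta\,\Gamma(A')^{1/16}+\delta^{4/3}.\tag{11}$$

This proves (8).

*Step 3: far tails.* We use the following consequence of Guédon et al. (2017, Theorem 2.1). Suppose independent vectors $Z_i$ satisfy $\Pr(|u\cdot Z_i|>s)\le Ce^{-cs^{2/m}}$ for all unit $u$. Then, for fixed $k\le N$, with probability at least $1-1/N$,

$$\max_{|I|\le k}\ \sup_{|u|=1}\sum_{i\in I}(u\cdot Z_i)^2\le C\Big\{\max_i|Z_i|^2+\log^mN+k\log^m(eN/k)\Big\}.$$

Let $Z_i$ list an orthonormal basis of $\mathcal P_m$ at the $i$-th draw if that draw is clean, and let $Z_i=0$ otherwise. The tail condition follows from (4). Since $|\mathbf H_j(x)|^2\le C(p+|x|^2)^j$, we have $\max_i|Z_i|^2\le C(p+\log N)^m$.

By (10), for every $h\in\mathcal H$ at most $k=\lceil CN\delta^{3/2}\rceil$ clean points have $|h|>\tau$. By (6), the left side of (9) is therefore at most $C\delta^{3/2}\log^m(1/\delta)$. This proves (9).

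Finally, integrate (11) for the sets $A\cap\{\pm h>s\}$ over $0<s<\tau$. Bound the remaining tails by (9) and (4). This proves (7). ∎

### Proof of Proposition 4

Work on the events of Lemma 1 for both samples. Constants $c,C$ depend only on $\rho_0$. We take $S$ large and then $\xi$ small.

*Step 1: the initial separation.* We have $\psi(\lambda\cdot x)=\int_1^21\{\lambda\cdot x\le s\}\,ds$. By (7) and $\|q+w\|\le2\Delta$, the gradient error is at most $3\Delta$. So (3) holds.

Suppose $|\lambda|>1/S$. The second inequality of (3) gives $\eta\ge\epsilon a|\lambda|^2/4$. The first then gives

$$a\,v\cdot\lambda\ge\rho a|\lambda|^2/4-5\ge\rho a|\lambda|^2/8 .$$

Hence $1\ge v\cdot\lambda/|\lambda|\ge\rho/(8S)\ge S^{-3}$, and (b) holds.

Suppose from now on that $|\lambda|\le1/S$. The deleted region has level $S$, and by (3) the remaining noise has mass at most $S^3\Delta$.

*Step 2: an invariant.* Let $K$ be the undeleted region and $Q_*$ the remaining noise. We show by induction that $K$ is admissible, and that the clean mass lost in step 4 of the algorithm is at most $2\delta^{5/4}/\zeta$ times the noise mass lost there. In particular, this clean mass is at most $2S^{10}\delta^{5/4}$.

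The invariant implies, for all $h\in\mathcal H$ and all levels $s$,

$$|\nu_*(h)-Q_*(h)-\langle q,h\rangle|\le\zeta,\tag{12}$$

$$|\nu_*(|h|>s)-Q_*(|h|>s)|\le\zeta/(2s^2).\tag{13}$$

Indeed, there are three sources of error.

- The population errors are at most $\|w\|+3\Delta\Gamma(K^c)^{1/4}$ and $2\Delta\Gamma(|h|>s)^{1/2}$, respectively. Since $\Gamma(K^c)\le C\sum_ss^{13}e^{-cs^{1/m}}$, they use at most half of each bound for large $S$.
- The sampling errors are bounded by (7) and (8).
- By (9), the lost clean mass contributes at most $(2S^{10}\tau+1)\delta^{5/4}\le\delta/\tau^2$.

The last two use at most the other half when $\xi$ is small.

By (13), a deletion at level $s$ removes noise of mass at least $\zeta/(2s^2)$. There are therefore at most $2s^2S^{10}+1\le s^{13}$ deletions at that level. In a reweighting step, the clean points contribute at most $\delta^{5/4}\le\zeta/2$ to the integral of $y$, so the noise contributes at least $\zeta/2$. The masses lost are proportional to these contributions. Both kinds of step thus preserve the invariant.

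*Step 3: the state at termination.* Now let $\eta$ be the mass of $Q_*$. For each score $h$, the conditions in steps 3 and 4 of the algorithm fail. By (13),

$$Q_*(|h|)\le S\eta+\sum_s2s\cdot\frac{3\zeta}{2s^2}+\zeta\le S\eta+2\zeta .\tag{14}$$

Let $\sigma$ be the maximum of $Q_*(f^2)$ on the unit sphere of $\mathcal P_m$. For such $f$, the polynomial $f^2-\Pi f^2$ is orthogonal to $q$. Both $3^{-m}f^2$ and $3^{-m}\Pi f^2$ lie in $\mathcal H$. So (12) and Cauchy–Schwarz give

$$|\nu_*(f^2-\Pi f^2)-Q_*(f^2)|\le3^m(2\zeta+\sqrt{\eta\sigma}).$$

Compare with the maximizer defining $h_0$ and use (14). This gives $\sigma\le3^m(S\eta+6\zeta+2\sqrt{\eta\sigma})$, and hence $\sigma\le C(S\eta+\zeta)$.

If $\eta\le S\zeta$, then (12) yields

$$\|\tilde q-q\|\le\zeta+\sqrt{\eta\sigma}\le S^2\zeta=S^{-5}\Delta,$$

which is (a).

*Step 4: the remaining noise reveals a direction.* Suppose $\eta>S\zeta$. Then $\rho^2\eta\le Q_*((v\cdot x)^2)\le CS\eta$, so $\rho<9S$.

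Take $h^*$ from Proposition 1 for $\rho_0$. It is orthogonal to quadratics, so (12) gives

$$\sum_{j=3}^{2m-1}a_j\langle M_j,v^{\otimes j}\rangle=\nu_*(h^*(v\cdot x))\ge\eta-C\zeta\ge\eta/2 .$$

Fix $j$ with $|\langle M_j,v^{\otimes j}\rangle|\ge c\eta$, and let $d_1\ge d_2\ge\dots$ be the singular values of $M_j$. By (12) and (14),

$$\sum_{l\le r}d_l=\sqrt{r\,j!}\;\nu_*(h_j)\le CS^{5/2}\eta,\qquad\text{so}\quad d_r\le CS^{-1/2}\eta .$$

The singular value expansion now gives

$$c\eta\le CS^{5/2}\eta\,\max_{l\le r}|\langle A_l,v^{\otimes\lfloor j/2\rfloor}\rangle|+CS^{-1/2}\eta .$$

For large $S$ the maximum is at least $S^{-3}$. The maximizing $A_l$, as a matrix with $p$ rows, has $|A_l^\top v|\ge S^{-3}$. Its squared singular values sum to one, so $|A_l^\top v|^2$ is a weighted average of $(u\cdot v)^2$ over its left singular vectors $u$. One of them has $|u\cdot v|\ge S^{-3}$, which proves (b). ∎

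### Proof of Proposition 5

We first show that for $s>0$, a unit vector $u$, and $h\in\mathcal P_2$ with $\Gamma(h)\ge0$,

$$\|h\|\le C_s\,I,\qquad\text{where }I=\int_{u\cdot x\le s}h_+\,d\Gamma .\tag{15}$$

Consider first $h=a_0+a_1t+a_2t^2$ with $t=u\cdot x$. By compactness it suffices to show that $I=0$ implies $h=0$. If $h\le0$ on $(-\infty,s]$, then $a_0,a_2\le0$. Since $a_0+a_2\ge0$, both vanish. Then $a_1=0$ because $s>0$.

In general, apply this to $\bar h=E[h\mid u\cdot x]$. Jensen's inequality gives $\|\bar h\|\le C_sI$. Hence

$$\int_{u\cdot x\le s}|h|\,d\Gamma=2I-\int_{u\cdot x\le s}\bar h\,d\Gamma\le(2+C_s)I,$$

and (5) proves (15).

Now work on the events of Lemma 1 for all three samples. Let $\varphi$ be $1_A$ or $(u\cdot x)1_A$, with $A$ as in that lemma. For small $\xi$, every retained candidate satisfies

$$|\nu_i(\varphi)-Q_N(\varphi)-\langle q-q_i,\varphi\rangle|\le\varepsilon .\tag{16}$$

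Let $\|q_j-q\|\le\varepsilon$. Then $q_j$ is retained, and it is feasible by (16) because $Q_N\ge0$. Also by (16), inequalities (3) hold for $\lambda_j$. Together they give $|\lambda_j|\le C$ and $Q_N(\lambda_j\cdot x\le1)\le C\varepsilon$.

Let $q_i$ be the selected candidate, and put $A=\{q_i>q_j,\ \lambda_j\cdot x\le1\}$. Then $\Gamma(q_i-q_j)\ge0$ and

$$\int_A(q_i-q_j)\,d\Gamma\le Q_N(A)-\nu_i(A)+2\varepsilon\le C\varepsilon .$$

The set $\{\lambda_j\cdot x\le1\}$ contains a halfspace $\{u\cdot x\le1/C\}$. By (15), $\|q_i-q_j\|\le C\varepsilon$. ∎

### Proof of Theorem 1

Fix $\rho_0\in(\gamma_m,\gamma)$, and note that $G\le1/\pi_{\min}$. Suppose that round $k$ starts with loss at most $D=D_02^{-k}$. Condition on the earlier rounds and fix $g$.

*Step 1: the first local problem.* Put $q_l=\log(f_l/\hat f_l)$. By (5), the norm of $q_l$ under the normalized $\hat F_l$ is at most $\Delta=C_0D$, for a constant $C_0(\pi_{\min})$. In the coordinates of the algorithm, put $q=q_g$ and

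$$Q_0=\frac{\pi_01_WQ}{\hat\pi_g},\qquad\Lambda=\frac{1_W\sum_lF_l}{\hat\pi_g},\qquad\Lambda'=\frac{1_W\sum_l\hat F_l}{\hat\pi_g}.$$

The mean and covariance of $F_g$ are within $C\Delta$ of $0$ and $I$. By (S), the margin is at least $\rho_0$ when $D_0$ is small. We have $\Lambda-\Lambda'=(q+w)\Gamma$, where

$$w=1_W(e^q-1-q)-1_{W^c}\,q+1_W\sum_{l\ne g}\frac{\hat f_l}{\hat f_g}(e^{q_l}-1).$$

By (O), $\hat F_g(W^c)\le G(\omega+2D)$ and $\hat F_l(W)\le\omega+2D$ for $l\ne g$. Since $\hat f_l\le\hat f_g$ on $W$, the $l$-th summand has squared norm at most

$$\hat\pi_g^{-1}\int_W(e^{q_l}-1)^2\,d\hat F_l\le C\Delta^2(\omega+D)^{1/2}.$$

Using (4) for the other terms, we obtain

$$\|w\|\le C(\omega+D_0)^{1/4}\Delta .\tag{17}$$

Also $d\Lambda'/d\Gamma\le G$. So the mass and density conditions hold for a constant $b(\pi_{\min})\ge2/\pi_{\min}$.

*Step 2: the tilted problem.* Put $T=9S^3S'$, and suppose that $u\cdot v\ge S^{-3}$. After tilting, the margin is at least $\rho_0+9S'$. The quadratic and the remainder become

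$$q^u(y)=q(y-Tu),\qquad w^u(y)=w(y-Tu)1\{u\cdot y\ge-T\}-q^u(y)1\{u\cdot y<-T\}.$$

By Taylor's formula, translation by $\pm Tu$ multiplies norms on $\mathcal P_2$ by at most $(1+T)^2$. With $\Delta'=(1+T)^2\Delta$, we therefore have

$$\|q^u\|\le\Delta',\qquad\|w^u\|\le e^{3T^2/4}\|w\|+3e^{-T^2/8}\Delta' .$$

The mass and density conditions hold with $be^{3T^2/2}$.

*Step 3: the constants.* Choose them in the following order.

1. Take $S\ge S_0$ so large that $C^*C_0S^{-5}\le1/2$, where $C^*$ is the constant in (18) below. It does not depend on $S$.
2. Take $S'\ge S_0$ so large that $(1+T)^4S'^{-5}\le S^{-5}$ and $3e^{-T^2/8}\le S'^{-8}/2$.
3. By (17), take $\omega$ and $D_0$ so small that $\Delta'\le1$, $\|w\|\le S^{-8}\Delta$ and $\|w^u\|\le S'^{-8}\Delta'$.
4. Take $\xi$ small enough for both local problems.

*Step 4: one round.* Apply Proposition 4 to the first pair of samples. In case (a), $\tilde q$ is within $S^{-5}\Delta$ of $q$. In case (b), fix $u\in U$ with $u\cdot v\ge S^{-3}$. It is independent of the second pair, so Proposition 4 applies to the tilted problem. There the margin excludes case (b). The resulting candidate is within $(1+T)^4S'^{-5}\Delta\le S^{-5}\Delta$ of $q$.

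In both cases Proposition 5 applies. Since $\|\hat q\|\le2\Delta$ is small, $e^{\hat q}\hat F_g$ is a weighted Gaussian. By (4),

$$\int|e^{\hat q}\hat f_g-f_g|\le C\|\hat q-q\|\le C^*S^{-5}\Delta\le D/2 .\tag{18}$$

*Step 5: all rounds.* Write $i=J-k\ge1$. The batch size satisfies $ND^2\ge2^{i-2}C_1^2p^m$. Given $t_0$, a large $C_1$ therefore allows $t=t_0+i$ in round $k$. That round fails with probability at most $CG(e^{-t_0-i}+2^{-i}C_1^{-2})$. These probabilities sum to less than $0.01$ for large $t_0$ and $C_1$.

The final loss is at most $D_02^{-J}<2C_1\sqrt{p^m/n}$. If $J\le0$, the pilot already meets this bound.

There are $O(\log n)$ rounds and $O(p)$ directions for each component. Each filter has at most $N$ iterations and uses tensors of order at most eight. Since $\Delta\ge N^{-1/2}$, each use of Proposition 3 takes $O(N^3)$ steps. This gives the running time. ∎

### Proof of Corollary 1

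Use half of the sample to construct the pilot and the other half for Theorem 1.

(i) We use two polynomial-time algorithms of Diakonikolas et al. (2017a). Each tolerates a small corrupted fraction $\epsilon$ and succeeds with probability $0.9$.

- From $p^2\epsilon^{-2}\,\mathrm{polylog}(p/\epsilon)$ points, the first estimates the covariance of a centred Gaussian with relative Frobenius error $O(\epsilon\log(1/\epsilon))$.
- From $O(p\epsilon^{-1}\log(ep))$ points with bounded covariance, the second estimates the mean with error $O(\sqrt\epsilon)$.

Take $\epsilon=4\pi_*$. Apply the first algorithm to differences of pairs divided by $\sqrt2$. Apply the second to fresh points standardized by the estimated covariance. Give the resulting Gaussian weight one. Its loss is $O(\sqrt{\pi_*})\le D_0$ with probability at least $0.75$.

(ii) For fixed $G$ and $\pi_{\min}$, and components at mutual total variation distance at least $1/2$, Bakshi et al. (2022) recover the weights and components to any fixed accuracy with high probability. They need polynomially many observations, polynomial time, and a sufficiently small constant corruption rate. Condition (O) with $\omega\le\pi_{\min}/2$ gives this distance between components. ∎

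### Proof of Theorem 2

Let $P_v$ have the distribution of Proposition 1(ii) along $v$, and be independent standard Gaussian on $v^\perp$. Put $k=2m+1\le7$. Moment matching gives

$$L_v:=\frac{dP_v}{d\Gamma}=1+\sum_{j\ge k}\frac{b_j}{\sqrt{j!}}He_j(v\cdot x),\qquad\chi^2:=\sum_jb_j^2\le C\epsilon^2 .$$

Thus $\langle L_u-1,L_v-1\rangle=\sum_{j\ge k}b_j^2(u\cdot v)^j$, and $n\chi^2\le Cp^{k/2-c}$.

(i) Random choice gives $\lfloor\exp(p^{c/7}/5)\rfloor$ unit vectors with $|u\cdot v|\le p^{c/14-1/2}$ for all distinct pairs. For large $p$, each such pair has $|\langle L_u-1,L_v-1\rangle|\le1/(2n)$.

Suppose a query $\varphi$ has $|\langle\varphi,L_v-1\rangle|>n^{-1/2}$ for $M$ of these vectors. Sum with the appropriate signs and apply Cauchy–Schwarz:

$$M^2/n\le M\chi^2+M^2/(2n).$$

Hence $M\le2n\chi^2\le p^4$. Now draw $v$ uniformly from the family, and answer $\Gamma(\varphi)$ whenever that is valid. With probability $1-o(1)$, it is valid for all of the at most $\exp(p^{c/8})$ queries. This proves (i).

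(ii) The likelihood ratio of the sample is $E_v\prod_iL_v(X_i)$. The squared norm of its projection onto polynomials of degree at most $D$ is obtained from

$$E_{u,v}\Big(1+\sum_{j\ge k}b_j^2(u\cdot v)^j\Big)^n$$

by keeping the powers of $u\cdot v$ up to $D$. A retained term uses at most $D/k$ nonconstant factors. Since $E|u\cdot v|^s\le(s/p)^{s/2}$ for $s\ge2$, the squared norm is at most

$$1+\sum_{l\ge1}\big\{n\chi^2(D/p)^{k/2}\big\}^l=1+O(p^{-c/2})$$

for $D\le p^{c/7}$. Cauchy–Schwarz proves (ii). ∎
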